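\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Saturation of isotropic kernel methods]{Saturation of all isotropic kernel methods in function-on-function polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider regression on a Gaussian curve whose covariance eigenvalues are of order $j^{-b}$. Take any continuous rotation-invariant kernel of polynomial growth, any spectral regularization scheme and any sequence of regularization parameters. We prove that, for a generic smooth polynomial model of degree at least two, the prediction risk cannot decay with an exponent larger than $(4b-1)/(4b+1)$, however smooth the slope functions are. This exponent is sharp. Saturation persists when an oracle chooses a new kernel at every sample size: a cubic model in a single principal component has risk at least $n^{-6b/(6b+1)-o(1)}$ whenever the normalized regularization parameter is at least $n^{-5/6}$. In contrast, a kernel built from the empirical covariance attains exponents arbitrarily close to one.
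\end{abstract}

\maketitle

\section{Introduction}
Regularization schemes of high qualification are meant to turn additional smoothness of the target into faster convergence. This paper shows that they cannot do so in nonlinear regression on curves, as long as the kernel treats all directions of the input space alike.

\subsection{Polynomial Regression Model}
Let $\X=L^2(S_1)$ and $\Y=L^2(S_2)$ for compact intervals $S_1,S_2$. We observe $n$ independent copies of $(X,Y)\in\X\times\Y$, where $Y=F^*(X)+\epsilon$. The noise is centred and independent of $X$, and $\E\|\epsilon\|^2=\sigma^2\in(0,\infty)$. In the polynomial model of degree $p$,
\begin{equation}\label{model}
F^*(x)(t)=\beta_0^*(t)+\sum_{l=1}^p\int_{S_1^l}\beta_l^*(t,s_1,\dots,s_l)\,x(s_1)\cdots x(s_l)\,ds_1\cdots ds_l .
\end{equation}
The slope functions $\beta_l^*$ are square integrable, and we take them symmetric in $s_1,\dots,s_l$. Let $\Sigma$ be the covariance operator of $X$, with eigenvalues $\mu_j\asymp j^{-b}$. As in the linear model, we measure smoothness by powers of $\Sigma$. For a fixed $R>0$, we write $F^*\in\mathcal B_r$ if
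\[
\beta_l^*=\big(I\otimes(\Sigma^r)^{\otimes l}\big)v_l\quad(0\le l\le p),\qquad \sum_l\|v_l\|^2\le R^2 .
\]
For the linear model with Gaussian noise, the minimax prediction risk under this condition has exponent $b(2r+1)/(b(2r+1)+1)$ \cite{CJ}. This exponent tends to one as $r\to\infty$.

Quadratic and polynomial functional regression go back to Yao and M\"uller \cite{YM}. Holzleitner and Pereverzyev \cite{HP} analysed spectral regularization for scalar responses, and \cite{GHMPP} introduced a separate penalty for each degree. Our starting point is the work of Gupta and Sivananthan \cite{GS} on functional responses. They obtain the exponent above for every $r>0$, given enough qualification. Similar results hold for general kernels \cite{BPR,BM,MSMGL}. In all these rate results, however, the source condition refers to the second-moment operator of the nonlinear features rather than to $\Sigma$. This leaves open whether smooth slope functions are learned at the fast rates, either with the polynomial kernel or with some better one.

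Known saturation theorems concern schemes of finite qualification \cite{Ne,LZL,LGSL,MSMGL}, and a better filter removes that obstruction. Rotation invariance is known to be an obstruction when the effective dimension of the input diverges with $n$ \cite{GMMM,DWY}, but in that regime the polynomials of low degree are exactly the targets that can be learned. For Gaussian inputs with power-law covariance, the spectra and learning curves of inner-product kernels and polynomial features are studied in \cite{WL,PXZ,RWL}, and \cite{KTLS} approximates the eigenfunctions by Hermite polynomials. We know of no earlier saturation bound for a fixed functional design that holds for all rotation-invariant kernels and for unlimited qualification.

The obstruction can be seen from the principal component coordinates $x_j$. The quadratic form
\begin{equation}\label{levy}
q_d(x)=\frac1d\sum_{j\le d}\frac{x_j^2}{\mu_j}
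\end{equation}
converges to the constant $1$ in mean square, an effect familiar from L\'evy's work \cite{Le}. Yet every rotation-invariant Hilbert norm makes $q_d$ orthogonal to the constants. We show that this conflict limits the source exponent of smooth targets. Hidden boundary conditions play a comparable role for smoothing splines \cite{RR}.

\subsection{Contribution}
\emph{(i)} We determine the best exponent that a fixed isotropic kernel can achieve. Put
\[
r_*=\frac12-\frac1{4b}.
\]
If $F^*\in\mathcal B_{r_*}$ and $\beta_l^*\ne0\ne\beta^*_{l+2}$ for some $l$, this exponent is exactly $(4b-1)/(4b+1)$ (Theorems \ref{fixed} and \ref{sharp}). Smoothness beyond $r_*$ is therefore of no use. For Gaussian, Mat\'ern and all other bounded isotropic kernels, the exponent is at most $b/(b+1)$.
\vspace{1.5mm}

\noindent
\emph{(ii)} We prove a lower bound that is uniform over isotropic kernels (Theorem \ref{tuned}). It covers oracle choices of the bandwidth, the degree, the degree-wise penalties, or the whole kernel. For regularization parameters of at least $n^{-5/6}$, the exponent is at most $6b/(6b+1)$. This determines the distance of the best exponent from one within a factor of three.
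\vspace{1.5mm}

\noindent
\emph{(iii)} We show that the loss is caused by isotropy. A kernel built from the empirical covariance attains the exponent of the linear model on $\mathcal B_r$, for every integer $r\ge1$ (Theorem \ref{cure}).
\vspace{1.5mm}

For a Brownian predictor, where $b=2$, the barriers are $n^{-2/3}$ for bounded kernels, $n^{-7/9}$ for fixed kernels and $n^{-12/13}$ for tuned kernels.

\subsection{Notations}
The law of $X$ is $\rho$. We write $\|\cdot\|_q$ for the norm of $L^q(\rho)$ and $\ip{\cdot}{\cdot}_2$ for the inner product of $L^2(\rho)$. The symmetric tensors in the Hilbert tensor power $\X^{\otimes l}$ form the space $\Sym^l$. A function is radial if it depends only on $\|x\|$. For a multi-index $\alpha$, $\mu^\alpha=\prod_j\mu_j^{\alpha_j}$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on $\lambda$ or on running indices, and $\preceq$ is the order of self-adjoint operators.

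\subsection{Organization}
Section \ref{prelim} describes the estimators. Section \ref{main} proves the two saturation theorems. Section \ref{upper} shows that the first of them is sharp and that covariance adaptation avoids both.

\section{Model and Preliminaries}\label{prelim}
Let $k$ be a positive semidefinite kernel on $\X$ with reproducing kernel Hilbert space (RKHS) $H$. Let $J:H\to L^2(\rho)$ be the inclusion, which we often omit from the notation. Let $J_n:H\to\R^n$ be evaluation at $X_1,\dots,X_n$, where $\R^n$ carries the inner product $\ip{a}{a'}_n=n^{-1}\sum_ia_ia_i'$. Define
\[
\Gamma=J^*J,\qquad L=JJ^*,\qquad \Gamma_n=J_n^*J_n,\qquad K=J_nJ_n^* .
\]
The spectral estimator and its prediction risk are
\begin{equation}\label{est}
\hat F(x)=\sum_{i=1}^nW_i(x)Y_i,\quad W_i=\frac1n\,g_\lambda(\Gamma_n)k(X_i,\cdot),\qquad
\Err=\E\int\|\hat F-F^*\|_\Y^2\,d\rho .
\end{equation}
A \emph{filter} with parameter $\lambda>0$ is a Borel function $g_\lambda:[0,\infty)\to\R$ such that
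\begin{equation}\label{filter}
|tg_\lambda(t)|\le B,\qquad |g_\lambda(t)|\le B/\lambda,\qquad \sqrt t\,|1-tg_\lambda(t)|\le B\sqrt\lambda .
\end{equation}
The constant $B$ is fixed throughout. Every regularization family of qualification at least $1/2$ is allowed, including iterated Tikhonov regularization, Landweber iteration and spectral cut-off. A family defined only on a bounded interval is extended by $1/t$.

We call $k$ \emph{isotropic} if $k(Ox,Ox')=k(x,x')$ for every orthogonal operator $O$ on $\X$.

\begin{example}[Polynomial regression]
For $k(x,x')=\sum_{l\le p}\ip{x}{x'}^l$, \eqref{est} is the estimator of \cite{HP,GS}. On symmetric slope functions, the operator $\mathbb A^*\mathbb A$ of \cite{GS} is $I\otimes\Gamma$.
\end{example}

\begin{example}[Multiparameter regularization]
The penalty $\sum_l\lambda_l\|\beta_l\|^2$ of \cite{GHMPP}, with all $\lambda_l>0$, corresponds to $\lambda=\min_l\lambda_l$ and $k(x,x')=\sum_{l\le p}(\lambda/\lambda_l)\ip{x}{x'}^l$.
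\end{example}

\begin{example}[Other kernels]
Gaussian, Laplace and Mat\'ern kernels in the distance $\|x-x'\|$ are isotropic. So are the neural tangent kernels of fully connected ReLU networks.
\end{example}

Our lower bounds use two deterministic operators on $L^2(\rho)$, defined by
\[
Mh=\E\sum_{i}h(X_i)W_i,\qquad \ip{Qh}{h'}_2=\E\ip{g_\lambda(K)h}{h'}_n .
\]
In the last expression, functions are identified with their values at the sample. For $G\in H$ we have $\E\ip{J_n^*g_\lambda(K)h}{G}_H=\ip{Qh}{G}_2$. Since $g_\lambda(\Gamma_n)J_n^*=J_n^*g_\lambda(K)$, it follows that
\begin{equation}\label{MLQ}
M=LQ,\qquad Q=Q^*,\qquad \|Q\|\le B/\lambda .
\end{equation}

\section{Main Results}\label{main}
We first state the assumptions and prove the two theorems. The lemmas that they use are proved at the end of the section.

\begin{assumption}\label{a1}
$X$ is a centred Gaussian element of $\X$. Its covariance $\Sigma$ has an orthonormal basis of eigenfunctions $\phi_j$, with nonincreasing eigenvalues $\mu_j\asymp j^{-b}$ for some $b>1$.
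\end{assumption}

We write $x_j=\ip{x}{\phi_j}$. The variables $\xi_j=x_j/\sqrt{\mu_j}$ are independent and standard normal under $\rho$.

\begin{assumption}\label{a2}
The kernel $k$ is continuous and isotropic, and $k(x,x)\le(1+\|x\|^2)^q$ for a fixed $q\ge0$.
\end{assumption}

A constant factor in this bound can be absorbed into $\lambda$. The functions in $H$ are continuous and $\rho$ has full support, so $J$ is injective.

The next theorem is not restricted to polynomials. A \emph{component} of $F^*\in L^2(\rho;\Y)$ is a function $f=\ip{F^*}{y}_\Y$ with $y\in\Y$. The components of \eqref{model} are weakly sequentially continuous, as is every continuous function of finitely many linear functionals.

\begin{theorem}\label{fixed}
Suppose Assumptions \ref{a1} and \ref{a2} hold, with $k$ independent of $n$. Let $(\lambda_n)$ be any positive sequence and $(g_{\lambda_n})$ any filters. Let $f$ be a nonconstant, weakly sequentially continuous component of $F^*$, and let $\eta>0$.
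\begin{enumerate}
\item[(a)] If $f\notin H$, then $\limsup_{n}n^{\frac b{b+1}+\eta}\,\Err=\infty$.
\item[(b)] Suppose $f(x)=\sum_{l\ge0}\ip{\beta_l}{x^{\otimes l}}$ for all $x$, with $\beta_l\in\Sym^l$. If for some $l$ we have $\beta_l\neq0$ and $0\ne\beta_{l+2}\in\Ran\,(\Sigma^{r_*})^{\otimes(l+2)}$, then
\[
\limsup_{n\to\infty}\,n^{\frac{4b-1}{4b+1}+\eta}\,\Err=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If all functions in $H$ are radial, then $\Err$ is bounded away from zero by Lemma \ref{structure}(d). We may therefore assume, by Lemma \ref{structure}(c), that the eigenvalues of $L$ satisfy $\nu_i\gtrsim i^{-b}$.

Put $\theta_0=\frac12$ in case (a) and $\theta_0=1-\frac1{4b}$ in case (b). In both cases the critical exponent is $2b\theta_0/(2b\theta_0+1)$. If the conclusion fails, there is $\theta\in(\theta_0,1)$ such that
\[
\Err=o(\tau_n^{2\theta}),\qquad\text{where }\tau_n=n^{-b/(2b\theta+1)} .
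\]
Note that $n\tau_n^{2\theta}=\tau_n^{-1/b}$. Also $\tau_n\ge n^{-b/(b+1)}$, which for large $n$ exceeds the number $\varrho_n$ of Lemma \ref{mean}.

\smallskip\noindent\textit{Step 1: $\lambda_n>\tau_n$ for large $n$.}
If $\lambda_n\le\tau_n$ along a subsequence, Lemma \ref{mean}(b) shows that $L$ has only $o(\tau_n^{-1/b})$ eigenvalues above $c_1\tau_n$. This contradicts $\nu_i\gtrsim i^{-b}$.

\smallskip\noindent\textit{Step 2: a fast rate forces a source condition.}
Define $D(t)=\|t(L+t)^{-1}f\|_2\le\|f\|_2$. For small $t$, choose $n$ with $t\le\tau_n\le2t$, and let $u=Qf$ at this sample size. Lemma \ref{mean}(a),(c) and Step 1 give
\[
\|f-Lu\|_2\le c_0t^\theta,\qquad \|u\|_2\le c_0\|(L+\lambda_n)^{-1}f\|_2\le c_0D(t)/t ,
\]
with $c_0$ independent of $t$. Hence, for every $\varepsilon\in(0,1)$,
\[
D(\varepsilon t)\le\|f-Lu\|_2+\varepsilon t\|u\|_2\le c_0t^\theta+c_0\varepsilon D(t).
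\]
We iterate as in the lemma of Berens and Lorentz \cite{BL}. Fix $\varepsilon$ with $c_0\varepsilon^{1-\theta}\le\frac12$. Then
\[
(\varepsilon t)^{-\theta}D(\varepsilon t)\le c_0\varepsilon^{-\theta}+\tfrac12\,t^{-\theta}D(t)
\]
for all small $t$, so $t^{-\theta}D(t)$ is bounded. Consequently
\begin{equation}\label{tail}
\|\mathbf 1_{[0,t]}(L)f\|_2\le2D(t)\lesssim t^\theta\qquad(t>0).
\end{equation}
Since $\theta>\frac12$, this gives $f\in\Ran L^{1/2}=J(H)$. As $f$ is continuous, $f\in H$. This proves (a).

\smallskip\noindent\textit{Step 3: isotropy contradicts \eqref{tail}.}
Let $f_i$ and $G_i$ be the coefficients of $f$ and of $G\in H$ along the orthonormal eigenfunctions of $L$. Split the sum $\ip fG_H=\sum_if_iG_i/\nu_i$ at $\nu_i=t$. The Cauchy--Schwarz inequality and a dyadic summation of \eqref{tail}, using $\frac12<\theta<1$, give
\begin{equation}\label{dual}
|\ip fG_H|\lesssim t^{\theta-1}\|G\|_2+t^{\theta-1/2}\|G\|_H .
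\end{equation}

Choose $e=\phi_{i_1}\otimes\dots\otimes\phi_{i_l}$ with $\ip{\beta_l}{e}\ne0$. Write \eqref{levy} as $q_d(x)=\ip{A_d}{x^{\otimes2}}$, where $A_d=d^{-1}\sum_{j\le d}\mu_j^{-1}\phi_j\otimes\phi_j$, and set
\[
G_d(x)=x_{i_1}\cdots x_{i_l}\,(1-q_d(x)).
\]
We have $\|G_d\|_2\lesssim\|1-q_d\|_4\lesssim d^{-1/2}$. Because $\beta_l$ and $\beta_{l+2}$ are nonzero, Lemma \ref{structure}(a),(b) shows that $G_d\in H$, that $\|G_d\|_H\lesssim1+\|A_d\|\lesssim d^{b-1/2}$, and that
\[
\ip f{G_d}_H=\|1\|_{\mathcal A_l}^2\ip{\beta_l}{e}-\|1\|^2_{\mathcal A_{l+2}}\ip{\beta_{l+2}}{e\otimes A_d}.
\]
The tensors
\[
(\Sigma^{r_*})^{\otimes2}A_d=d^{-1}\sum_{j\le d}\mu_j^{-1/(2b)}\phi_j\otimes\phi_j
\]
are bounded and their coordinates tend to zero, so they tend weakly to zero. The hypothesis on $\beta_{l+2}$ thus gives $\ip{\beta_{l+2}}{e\otimes A_d}\to0$, and $\ip f{G_d}_H$ has a nonzero limit. But \eqref{dual} with $t=d^{-2b}$ gives
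\[
|\ip f{G_d}_H|\lesssim d^{\,2b(1-\theta)-1/2}\longrightarrow0,
\]
because $\theta>1-\frac1{4b}$. This contradiction proves (b).
\end{proof}

\begin{corollary}\label{cor}
Suppose Assumptions \ref{a1} and \ref{a2} hold. Let $F^*\in\mathcal B_{r_*}$ have $\beta_l^*\ne0\ne\beta^*_{l+2}$ for some $l$. Then the conclusion of Theorem \ref{fixed}(b) holds, and $F^*\notin\Ran(I\otimes\Gamma^r)$ for every $r>r_*$. If $k$ is bounded, the conclusion of Theorem \ref{fixed}(a) holds as well.
\end{corollary}

\begin{proof}
The space $\Y$ is not a union of two proper subspaces, so some component $f$ satisfies the hypothesis of (b). If $f\in\Ran\Gamma^r$ with $r>r_*$, then \eqref{tail} holds for some $\theta\in(1-\frac1{4b},1)$, which Step 3 excludes. If $k$ is bounded, then all functions in $H$ are bounded, so $f\notin H$.
\end{proof}

\begin{remark}
The corollary already applies to $F^*(x)=(1+x_1^2)y$ with $y\neq0$. Some condition on the degrees is needed, since the linear kernel does not saturate on a linear model. Theorem \ref{fixed}(a) also covers single-index targets $f(x)=\psi(\ip x\phi)$ in $L^2(\rho)$ whose link $\psi$ is continuous but not entire, such as the logistic function. By Lemma \ref{structure}(b), no isotropic RKHS contains them.
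\end{remark}

Step 2 compares different sample sizes and so needs a fixed kernel. The next theorem works at a single sample size and is uniform over kernels.

\begin{theorem}\label{tuned}
Suppose Assumption \ref{a1} holds and $F^*(x)=x_1y_1+x_1^3y_2$, where $y_1,y_2\in\Y$ are linearly independent. For every $\eta>0$ there is $n_0$, depending only on $\eta,\Sigma,\sigma,q,B,y_1,y_2$, with the following property. For all $n\ge n_0$, all kernels satisfying Assumption \ref{a2}, all $\lambda>0$ and all filters,
\[
\Err\ge n^{-1-\eta}\min\big\{n^{1/(6b+1)},\,(n\lambda)^{1/b}\big\}.
\]
In particular, $\Err\ge n^{-\frac{6b}{6b+1}-\eta}$ whenever $\lambda\ge n^{-5/6}$.
\end{theorem}

\begin{proof}
All constants below depend only on the listed quantities, and $n$ is large. Let $m$ be the minimum in the statement, and put $\delta=n^{-3b/(6b+1)}$. Then
\begin{equation}\label{m}
\delta\le m^{-3b},\qquad (n\lambda)^{-1}\le m^{-b}.
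\end{equation}
Suppose that $\Err<n^{-1-\eta}m$, which implies $\Err\le\delta^2$. Both $x_1$ and $x_1^3$ are components of $F^*$. Put $u=Qx_1$ and $v=Qx_1^3$. By \eqref{MLQ} and Lemma \ref{mean}(a),
\begin{equation}\label{uv}
\|u\|_2+\|v\|_2\lesssim\lambda^{-1},\qquad \|Lu-x_1\|_2+\|Lv-x_1^3\|_2\lesssim\delta .
\end{equation}
In particular $\|M\|\ge\frac12$, so Lemma \ref{mean}(a) gives $N:=4n^{-\eta}m/\sigma^2\ge1$. Hence $m\gtrsim n^\eta$ and $\lambda\gtrsim n^{-1+b\eta}$, and therefore $\lambda\ge\varrho_n\ge1/n$.

Call an index $j\ge2$ \emph{good} if $\ip{Lx_j}{x_j}_2\le c_1\lambda\|x_j\|_2^2$. The operator $L$ commutes with sign changes of the coordinates, so $\ip{Lx_i}{x_j}_2=0$ for $i\ne j$. By Lemma \ref{mean}(b) and the min--max principle, at most $N$ indices $j\ge2$ fail to be good. Define
\begin{equation}\label{hj}
z_j=\mu_j^{-1}-\mu_1^{-1},\qquad h_j(x)=x_1(1-z_jx_j^2),
\end{equation}
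and note that $\|h_j\|_4\lesssim1$. Let $\ell=\lceil n^{b\eta/5}\rceil$. For $j\lesssim m$ we have $\sqrt{\lambda\mu_j}\gtrsim1/n$. Lemma \ref{rot1} therefore gives
\begin{equation}\label{good}
\|J^*h_j\|_H\lesssim\ell\sqrt{\lambda\mu_j}\qquad\text{for all good }j\lesssim m .
\end{equation}
Put $U=J^*u\in H$ and $a=\lambda\|U\|_H^2$. We derive incompatible lower and upper bounds for $a$.

\smallskip\noindent\textit{Lower bound for $a$.}
Choose a good $j\le N+2$. Then $\mu_j\gtrsim N^{-b}\asymp n^{b\eta}m^{-b}$, so $\delta=o(\mu_j)$. Since $\ip{x_1}{h_j}_2=\mu_j$, \eqref{uv} and \eqref{good} give
\[
\mu_j/2\le\ip U{h_j}_2=\ip U{J^*h_j}_H\lesssim\ell\sqrt{a\mu_j}.
\]
Thus
\begin{equation}\label{alow}
a\gtrsim\ell^{-2}n^{b\eta}m^{-b}.
\end{equation}

\smallskip\noindent\textit{Upper bound for $a$.}
As $N=o(m)$, we can choose good indices $i\in[m,2m]$ and $j\in[cm,2cm]$, with the constant $c$ so large that $z_j\ge2z_i>0$. Set
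\[
h=\frac{z_jh_i-z_ih_j}{z_j-z_i}=x_1-\frac{z_iz_j}{z_j-z_i}\,(x_1x_i^2-x_1x_j^2).
\]
The last fraction is $O(m^b)$. Apply Lemma \ref{rot2} to both $i$ and $j$. The terms $\frac13\ip v{x_1}_2$ cancel, and \eqref{m} gives
\[
\lambda|\ip u{x_1-h}_2|\lesssim(\log n)^4\,\delta\,m^{2b}\le(\log n)^4m^{-b}.
\]
Next write $u=Q(x_1-U)+QU$. By \eqref{MLQ}, \eqref{uv}, Lemma \ref{mean}(d), \eqref{good} and \eqref{m},
\[
\lambda|\ip uh_2|\lesssim\delta+\|U\|_H\big(\ell\sqrt{\lambda m^{-b}}+n^{-1/2}\big)\lesssim m^{-b}+\ell\sqrt{a\,m^{-b}} .
\]
Finally, $a=\lambda\ip uU_2=\lambda\ip u{x_1}_2+O(\delta)$. Together these estimates give
\[
a\lesssim(\log n)^4m^{-b}+\ell\sqrt{a\,m^{-b}},\qquad\text{and hence}\qquad a\lesssim\ell^2m^{-b}.
\]
Comparison with \eqref{alow} yields $n^{b\eta}\lesssim\ell^4\asymp n^{4b\eta/5}$, which is false for large $n$.
\end{proof}

\begin{remark}
In both theorems the kernel, the filter and $\lambda$ may depend on the law of $(X,Y)$, but not on the sample. Theorem \ref{tuned} gives a polynomial loss against $1/n$ whenever $\lambda\ge n^{-c}$ with $c<1$. This includes the range $\lambda\gtrsim n^{-b/(b+1)}$ used in \cite{GS}. It gives no saturation for $\lambda\le1/n$, whereas Theorem \ref{fixed} places no restriction on $\lambda$.
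\end{remark}

We now prove the lemmas, all under Assumptions \ref{a1} and \ref{a2}. The first uses the following consequence of the operator Bernstein inequality \cite[Proposition 8]{RCR}. Let $\zeta_1,\dots,\zeta_n$, $n\ge2$, be i.i.d.\ vectors in a separable Hilbert space with $\|\zeta_i\|^2\le\kappa$. Then, for an absolute constant $c$ and with probability at least $1-n^{-2}$,
\begin{equation}\label{bern}
\E[\zeta_1\otimes\zeta_1]\preceq\frac2n\sum_i\zeta_i\otimes\zeta_i+\frac{c\kappa\log n}{n}I .
\end{equation}

\begin{lemma}\label{mean}
Let $n\ge3$ and $\varrho_n=n^{-1}(\log n)^{2q+1}$. The following hold with constants depending only on $\Sigma,q,B$.
\begin{enumerate}
\item[(a)] If $f=\ip{F^*}y_\Y$, then $\|Mf-f\|_2^2\le\|y\|^2\Err$. Moreover $\|M\|_{HS}^2\le n\Err/\sigma^2$.
\item[(b)] For a constant $c_1$, at most $4n\Err/\sigma^2$ eigenvalues of $L$ exceed $c_1\max\{\lambda,\varrho_n\}$.
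\item[(c)] If $\lambda\ge\varrho_n$, then $\|Q(L+\lambda)\|\lesssim1$.
\item[(d)] If $G\in H$ and $h\in L^4(\rho)$, then $\lambda|\ip{QG}h_2|\lesssim\|G\|_H\big(\|J^*h\|_H+n^{-1/2}\|h\|_4\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from Jensen's inequality, since $Mf=\E\ip{\hat F}y_\Y$. The noise contributes $n\sigma^2\E\|W_1\|_2^2$ to $\Err$. The operator $M$ has integral kernel $n\E[W_1(x)\mid X_1=x']$, so $\|M\|^2_{HS}\le n^2\E\|W_1\|_2^2$.

For (b) and (c), let $Z$ be the least nonnegative number with $\Gamma\preceq2\Gamma_n+ZI$. Apply \eqref{bern} to $\zeta_i=k(X_i,\cdot)\mathbf 1\{\|X_i\|\le\log n\}$. By Fernique's theorem, the discarded part of $\Gamma$ has trace $O(n^{-2})$. Since always $Z\le\|\Gamma\|\lesssim1$, we obtain $\E Z\lesssim\varrho_n$.

(b) For $G\in H$, \eqref{filter} gives
\[
\|MG-G\|_2^2\le\E\|(I-g_\lambda(\Gamma_n)\Gamma_n)G\|_2^2\le\big(2B^2\lambda+(1+B)^2\E Z\big)\|G\|_H^2 .
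\]
An eigenfunction $G$ of $L$ with $\|G\|_2=1$ and eigenvalue $\nu>0$ has $\|G\|_H^2=1/\nu$. If $\nu>c_1\max\{\lambda,\varrho_n\}$ and $c_1$ is large enough, then $\|MG\|_2\ge\frac12$. Now use the Hilbert--Schmidt bound in (a).

(c) By \eqref{filter}, $\|g_\lambda(\Gamma_n)J_n^*h\|_2^2\le B^2(2+Z/\lambda)\|h\|_n^2$. The Cauchy--Schwarz inequality gives $\|M\|^2\le B^2(2+\E Z/\lambda)\lesssim1$. It remains to note that $Q(L+\lambda)=M^*+\lambda Q$.

(d) We have $\ip{QG}h_2=\E\ip{g_\lambda(\Gamma_n)G}{J_n^*h}_H$ and $\|g_\lambda(\Gamma_n)\|\le B/\lambda$. Moreover
\[
\E\|J_n^*h-J^*h\|_H^2\le n^{-1}\E[k(X,X)h(X)^2]\lesssim n^{-1}\|h\|_4^2 .\qedhere
\]
\end{proof}

Schoenberg's theorem \cite{Sch} states that if $\psi$ is continuous on $[-1,1]$ and $\psi(\ip\omega{\omega'})$ is positive semidefinite on the unit sphere of $\X$, then $\psi$ is a power series with nonnegative summable coefficients. The kernel expansion in (a) below is a known consequence, see \cite{GM}. We include its short derivation.

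\begin{lemma}\label{structure}
\begin{enumerate}
\item[(a)] There are continuous positive semidefinite kernels $a_l$ on $(0,\infty)$, with RKHSs $\mathcal A_l$, such that for $x,x'\neq0$
\[
k(x,x')=\sum_{l\ge0}a_l(\|x\|,\|x'\|)\ip x{x'}^l .
\]
The map $w\mapsto G_w$, where $G_w(x)=\sum_l\ip{w_l(\|x\|)}{x^{\otimes l}}$, is an isometry of $\bigoplus_l\mathcal A_l\otimes\Sym^l$ onto $H$.
\item[(b)] If $G_w$ is weakly sequentially continuous, then each $w_l$ is a constant $\beta_l$, and $G_w(x)=\sum_l\ip{\beta_l}{x^{\otimes l}}$ for all $x$. If $\beta_l\ne0$, then $1\in\mathcal A_l$.
\item[(c)] If $H$ contains a nonradial function, the eigenvalues of $L$ satisfy $\nu_i\gtrsim i^{-b}$.
\item[(d)] A nonconstant, weakly sequentially continuous $f\in L^2(\rho)$ has positive distance from the radial functions in $L^2(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a), (b) For unit vectors $\omega,\omega'$, isotropy gives $k(s\omega,s'\omega')=\psi_{s,s'}(\ip\omega{\omega'})$ with $\psi_{s,s'}=\psi_{s',s}$. Schoenberg's theorem applies to each finite sum $\sum_{i,j}c_ic_j\psi_{s_i,s_j}$. By polarization,
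\[
\psi_{s,s'}(t)=\sum_la_l(s,s')(ss')^lt^l ,
\]
where every $a_l$ is positive semidefinite. The Cauchy--Schwarz inequality gives
\begin{equation}\label{abs}
\sum_l|a_l(\|x\|,\|x'\|)|\,\|x\|^l\|x'\|^l\le\sqrt{k(x,x)k(x',x')} .
\end{equation}
The power series are thus bounded on the unit disc, locally uniformly in $(s,s')$. Vitali's theorem and the continuity of $k$ show that each $a_l$ is continuous.

It follows that $x\mapsto(a_l(\|x\|,\cdot)\otimes x^{\otimes l})_l$ is a feature map for $k$ away from the origin. Values at the origin are determined by continuity. Hence $w\mapsto G_w$ is a partial isometry onto $H$.

Let $\|x\|<s$. Take an orthonormal sequence $(\omega_i)$ orthogonal to $x$, and put $x^{(i)}=x+(s^2-\|x\|^2)^{1/2}\omega_i$. Then $\|x^{(i)}\|=s$ and $x^{(i)}\to x$ weakly. The features of $x^{(i)}$ are bounded and converge weakly to $(a_l(s,\cdot)\otimes x^{\otimes l})_l$. If $G_w$ is weakly sequentially continuous, we conclude that
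\[
G_w(x)=\sum_l\ip{w_l(s)}{x^{\otimes l}}\qquad\text{whenever }\|x\|<s .
\]
By uniqueness of Taylor coefficients, $w_l(s)=\beta_l$ does not depend on $s$. The constant function $\ip{w_l(\cdot)}{\beta_l}=\|\beta_l\|^2$ belongs to $\mathcal A_l$, which proves (b). The case $G_w=0$ shows that $w\mapsto G_w$ is injective, which completes (a).

(c) There are $l\ge1$ and $0\ne\psi\in\mathcal A_l$. The functions $G_j=\psi(\|x\|)x_1^{l-1}x_j$, $j\ge2$, are orthogonal in $H$ and have equal $H$-norms. By sign symmetry they are also orthogonal in $L^2(\rho)$. Put $V=\psi(\|x\|)^2x_1^{2l-2}$. Since $\psi$ is continuous, $\rho(V>c)\ge2c$ for some $c>0$, while $\rho(|\xi_j|\le c)\le c$. Hence $\|G_j\|_2^2=\mu_j\int V\xi_j^2\,d\rho\ge c^4\mu_j$, and the min--max principle gives the claim.

(d) The radial functions form a closed subspace of $L^2(\rho)$. Suppose that $f$ belongs to it. A rotation $O$ of finitely many coordinates preserves null sets, so $f\circ O=f$ almost everywhere, and then everywhere by continuity. For finitely supported $x$ this gives $f(x)=f(\|x\|\phi_j)\to f(0)$ as $j\to\infty$. Thus $f$ is constant.
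\end{proof}

In the last two lemmas, $j\ge2$ and $O_\vartheta$ is the rotation
\[
(x_1,x_j)\mapsto(x_1\cos\vartheta-x_j\sin\vartheta,\;x_1\sin\vartheta+x_j\cos\vartheta),
\]
which fixes the other coordinates. By isotropy, $G\mapsto G\circ O_\vartheta$ is unitary on $H$. The constants in both lemmas are independent of $j$ and of the kernel.

\begin{lemma}\label{rot1}
Let $h_j$ be as in \eqref{hj}. For every $A>0$ there is a constant $c_A$ such that, for all integers $\ell\ge1$,
\[
\|J^*h_j\|_H\le\ell\,\ip{Lx_j}{x_j}_2^{1/2}+c_A\ell^{-A}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $H$ onto the summands with $l\le\ell$ in Lemma \ref{structure}(a). On the $l$-th summand the rotation acts as $I\otimes O_{-\vartheta}^{\otimes l}$. Hence, for $G\in\Ran\Pi$, the derivative $G'=\frac d{d\vartheta}(G\circ O_\vartheta)|_{\vartheta=0}$ exists in $H$, and $\|G'\|_H\le\ell\|G\|_H$.

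In $\int G(O_\vartheta x)\,x_j\,d\rho(x)$, change variables in the $(x_1,x_j)$-plane, and then differentiate the factor $x_j$ and the Gaussian density at $\vartheta=0$. This is justified by the polynomial growth of $G$, and it gives
\[
\ip{G'}{x_j}_2=\ip G{-x_1+z_jx_1x_j^2}_2=-\ip G{h_j}_2 .
\]
Therefore $\|\Pi J^*h_j\|_H\le\ell\|J^*x_j\|_H=\ell\ip{Lx_j}{x_j}_2^{1/2}$.

Let $X'$ be an independent copy of $X$, and let $\Theta$ be the angle between them. By \eqref{abs}, the kernel of the remaining summands is bounded at $(X,X')$ by $|\cos\Theta|^\ell\sqrt{k(X,X)k(X',X')}$. Thus
\[
\|(I-\Pi)J^*h_j\|_H^2\le(\E\cos^{2\ell}\Theta)^{1/2}\,\E[k(X,X)h_j(X)^2]\lesssim\big(\E e^{-\ell\sin^2\Theta}\big)^{1/2}.
\]
Now $\sin\Theta=\operatorname{dist}(X,\R X')/\|X\|$. Condition on $X'$ and project onto the first $d$ coordinates. The distance is then at least the norm of a centred Gaussian vector of dimension $d-1$ with covariance at least $\mu_dI$. As $d$ is arbitrary, $\sin\Theta$ has negative moments of all orders. The last expectation therefore decays faster than any power of $\ell$.
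\end{proof}

\begin{lemma}\label{rot2}
Let $\lambda\ge1/n$ and $1/n\le\delta\le1$, and let $u,v\in L^2(\rho)$ satisfy \eqref{uv}. Then, for large $n$,
\[
\lambda\,\big|\ip u{x_1x_j^2}_2-\tfrac13\ip v{x_1}_2\big|\lesssim(\log n)^4\,\delta/\mu_j .
\]
\end{lemma}

\begin{proof}
Choose $\vartheta\in(0,\pi/2)$ with $s=\sin\vartheta=(\log n)^{-2}\sqrt{\mu_j/\mu_1}$, and put $c=\cos\vartheta$. The operator
\[
TG=\frac1{3cs^2}\Big(\frac{G\circ O_\vartheta+G\circ O_{-\vartheta}}2-c^3G\Big)
\]
is self-adjoint on $H$. The same formula, applied to polynomials, gives $Tx_1^3=x_1x_j^2$ and $Tx_1=x_1/3$. With $U=J^*u$ and $V=J^*v$, we have
\begin{equation}\label{sym}
\ip u{TV}_2=\ip U{TV}_H=\ip{TU}V_H=\ip{TU}v_2 .
\end{equation}

Let $e$ be either $U-x_1$ or $V-x_1^3$. We claim that $\|e\circ O_{\pm\vartheta}\|_2\lesssim\delta$. On the set $\Omega=\{|\xi_1|,|\xi_j|\le\log n\}$, the rotation changes $\xi_1$ and $\xi_j$ by $O(1/\log n)$. It therefore changes their joint density by a bounded factor, and a change of variables gives
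\[
\int_\Omega(e\circ O_{\pm\vartheta})^2\,d\rho\lesssim\|e\|_2^2\lesssim\delta^2 .
\]
Moreover $\|U\|_H^2=\ip uU_2\lesssim n$, and likewise for $V$. So $|e(O_{\pm\vartheta}x)|\lesssim\sqrt n\,(1+\|x\|)^{q+3}$. Since $\rho(\Omega^c)\le4e^{-(\log n)^2/2}$, the integral over $\Omega^c$ is $O(n^{-2})$. This proves the claim.

It follows that $\|Te\|_2\lesssim\delta/s^2$. In \eqref{sym} we may thus replace $TV$ by $x_1x_j^2$ and $TU$ by $x_1/3$, with total error $O(\delta/(\lambda s^2))$.
\end{proof}

\section{Upper Bounds}\label{upper}
We now return to the model \eqref{model} and use the Tikhonov filter $g_\lambda(t)=(t+\lambda)^{-1}$. For a positive operator $T$ on $\X$, let
\[
k_T(x,x')=\sum_{l=0}^p\ip{Tx}{x'}^l .
\]
The choice $T=I$ gives the estimator of \cite{GS}. Throughout this section, $H$, $\Gamma$ and $\Gamma_n$ refer to $k_T$ for a deterministic $T$ with $T\phi_j=T_j\phi_j$ and $0<T_j\lesssim1$. Operators on $H$ act on $\Y\otimes H$ through the second factor.

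The monomials $x^\alpha$, $|\alpha|\le p$, form an orthogonal basis of $H$. Since $t/(t+\lambda)$ is concave, the effective dimension is bounded in terms of the diagonal of $\Gamma$ in this basis:
\begin{equation}\label{eff}
\mathcal N(\lambda):=\operatorname{tr}\big(\Gamma(\Gamma+\lambda)^{-1}\big)\lesssim\sum_{|\alpha|\le p}\min\Big\{1,\ \lambda^{-1}\prod_j(\mu_jT_j)^{\alpha_j}\Big\}.
\end{equation}
We also use that $\sum_{|\alpha|\le p}(\mu^\alpha)^s<\infty$ for $s>1/b$. The next lemma is the usual bias--variance bound, adapted to a random penalty.

\begin{lemma}\label{tik}
Suppose Assumption \ref{a1} holds, $F^*\in\mathcal B_r$ for some $r\ge0$, $1/n\le\lambda\le1$, and $\mathcal N(\lambda)\lesssim n^{c}$ for some $c<\frac12$. Let $\hat T\succeq0$ depend only on $X_1,\dots,X_n$, and let every moment of $\|\hat T\|$ be bounded in $n$. Assume that $\frac13T\preceq\hat T\preceq3T$ with probability $1-O(n^{-A})$ for every $A$. Then Tikhonov regularization with the kernel $k_{\hat T}$ satisfies
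\[
\Err\lesssim\frac{1+\mathcal N(\lambda)}n+\lambda\|F^*\|_{\Y\otimes H}^2 .
\]
If $\hat T=T$, the last term may be replaced by $\lambda^2\|(\Gamma+\lambda)^{-1/2}F^*\|_{\Y\otimes H}^2$.
\end{lemma}

\begin{proof}
The coordinates of $\zeta=(\Gamma+\lambda)^{-1/2}k_T(X,\cdot)$ are polynomials of degree at most $p$, and $\E\|\zeta\|^2=\mathcal N(\lambda)$. By Gaussian hypercontractivity \cite{Ja}, every $L^m$ norm of $\|\zeta\|^2$ is $O(\mathcal N(\lambda))$. The Marcinkiewicz--Zygmund inequality in Hilbert space then shows that every $L^m$ norm of
\[
\|(\Gamma+\lambda)^{-1/2}(\Gamma_n-\Gamma)(\Gamma+\lambda)^{-1/2}\|_{HS}
\]
is $O(n^{c-1/2})$. So, outside an event of probability $O(n^{-4})$, we have both $\Gamma+\lambda\preceq2(\Gamma_n+\lambda)$ and $\frac13T\preceq\hat T\preceq3T$.

When both hold, the squared RKHS norm of $k_{\hat T}$ equals $\ip G{PG}_H$ for an operator $P$ with $3^{-p}I\preceq P\preceq3^pI$, and $P=I$ if $\hat T=T$. Put $\Xi=n^{-1}\sum_i\epsilon_i\otimes k_T(X_i,\cdot)$. Then $\hat F-F^*=(\Gamma_n+\lambda P)^{-1}(\Xi-\lambda PF^*)$, and so
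\[
\|\hat F-F^*\|_2\lesssim\|(\Gamma+\lambda)^{-1/2}\Xi\|+\lambda\|(\Gamma+\lambda)^{-1/2}PF^*\| .
\]
The first term has second moment $\sigma^2\mathcal N(\lambda)/n$, and the second gives the two stated bias terms.

On the exceptional event, comparison of the penalized loss at $\hat F$ and at zero gives $\|\hat F\|_2^2\lesssim\lambda^{-1}(1+\|\hat T\|)^p\,n^{-1}\sum_i\|Y_i\|^2$. After averaging over the noise, the Cauchy--Schwarz inequality shows that this event contributes $O(1/n)$.
\end{proof}

\begin{theorem}\label{sharp}
Suppose Assumption \ref{a1} holds. Tikhonov regularization with the isotropic kernel $k_I$ and $\lambda=n^{-2b/(4b+1)}$ satisfies, for every $\eta>0$,
\[
\sup_{F^*\in\mathcal B_{r_*}}\Err\lesssim n^{-\frac{4b-1}{4b+1}+\eta}.
\]
\end{theorem}

\begin{proof}
Fix $s\in(\frac1{2b},\frac12)$ close to $\frac1{2b}$. By \eqref{eff}, $\mathcal N(\lambda)\lesssim\lambda^{-2s}$. Since $2/(4b+1)<\frac12$, Lemma \ref{tik} applies.

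For $G=\sum_\alpha G_\alpha x^\alpha\in H$ we have $\|G\|_H^2\asymp\sum_\alpha G_\alpha^2$. The operator $\Delta=\sum_j\mu_j\partial_j^2$ contracts each slope function with the Hilbert--Schmidt tensor $\Sigma$, so it is bounded and nilpotent on $H$. The Wick polynomials $e^{-\Delta/2}x^\alpha$ are orthogonal in $L^2(\rho)$, with squared norms $\alpha!\mu^\alpha$ \cite{Ja}. Write $e^{\Delta/2}G=\sum_\alpha c_\alpha x^\alpha$, so that $G=\sum_\alpha c_\alpha e^{-\Delta/2}x^\alpha$. Then
\[
\sum_\alpha(\mu^\alpha+\lambda)c_\alpha^2\lesssim\|G\|_2^2+\lambda\|G\|_H^2,\qquad
|G_\gamma|\lesssim\sum_{\kappa}\mu^\kappa|c_{\gamma+2\kappa}| ,
\]
where $\kappa$ runs over the multi-indices with $|\gamma+2\kappa|\le p$. Since $2s>1/b$ and $s-1>-2r_*$,
\[
\sum_\kappa\frac{\mu^{2\kappa}}{\mu^{\gamma+2\kappa}+\lambda}\le\frac1{\mu^{\gamma}}\sum_\kappa\Big(\frac{\mu^{\gamma+2\kappa}}\lambda\Big)^s\lesssim\lambda^{-s}(\mu^\gamma)^{-2r_*}.
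\]
Each $\alpha$ has at most $2^p$ representations as $\gamma+2\kappa$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_\gamma(\mu^\gamma)^{2r_*}G_\gamma^2\lesssim\lambda^{-s}\big(\|G\|_2^2+\lambda\|G\|_H^2\big)=\lambda^{-s}\|(\Gamma+\lambda)^{1/2}G\|_H^2 .
\]
By duality, every $f\in H$ satisfies $\|(\Gamma+\lambda)^{-1/2}f\|_H^2\lesssim\lambda^{-s}\sum_\gamma(\mu^\gamma)^{-2r_*}f_\gamma^2$. Summing over the components of $F^*$ in an orthonormal basis of $\Y$, we obtain $\|(\Gamma+\lambda)^{-1/2}F^*\|^2\lesssim\lambda^{-s}$.

Lemma \ref{tik} now gives $\Err\lesssim\lambda^{-2s}/n+\lambda^{2-s}$. At $s=\frac1{2b}$ both terms equal $n^{-(4b-1)/(4b+1)}$, so taking $s$ close enough to $\frac1{2b}$ finishes the proof.
\end{proof}

The last theorem gives up isotropy. Let $\hat\Sigma=n^{-1}\sum_iX_i\otimes X_i$.

\begin{theorem}\label{cure}
Suppose Assumption \ref{a1} holds and $r\ge1$ is an integer. Put
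\[
\tau=n^{-b/(b(2r+1)+1)},\qquad \hat T=\hat\Sigma^{2r}+\tau^{2r}I,\qquad \lambda=\tau^{2r+1}.
\]
Tikhonov regularization with the kernel $k_{\hat T}$ satisfies, for every $\eta>0$,
\[
\sup_{F^*\in\mathcal B_r}\Err\lesssim n^{-\frac{b(2r+1)}{b(2r+1)+1}+\eta}.
\]
\end{theorem}

\begin{proof}
Let $T=\Sigma^{2r}+\tau^{2r}I$. By the Marcinkiewicz--Zygmund inequality and telescoping, every $L^m$ norm of $\|\hat\Sigma^r-\Sigma^r\|$ is $O(n^{-1/2})$. Since $\tau^r$ exceeds $n^{-1/2}$ by a power of $n$, we have $\|\hat\Sigma^r-\Sigma^r\|\le\tau^r$ with probability $1-O(n^{-A})$ for every $A$. On this event,
\[
\|\hat\Sigma^rx\|^2\le2\|\Sigma^rx\|^2+2\tau^{2r}\|x\|^2 ,
\]
and the same holds with $\Sigma$ and $\hat\Sigma$ exchanged. Hence $\frac13T\preceq\hat T\preceq3T$.

As $T\succeq\Sigma^{2r}$, we have $\|F^*\|_{\Y\otimes H}\le R$. Moreover $\prod_jT_j^{\alpha_j}\lesssim(\mu^\alpha)^{2r}+\tau^{2r}$, so \eqref{eff} gives
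\[
\mathcal N(\lambda)\lesssim\sum_{|\alpha|\le p}\min\{1,\mu^\alpha/\tau\}\lesssim\tau^{-s}\le n^{1/3}\qquad\text{for }1/b<s\le1 .
\]
Lemma \ref{tik} yields $\Err\lesssim\tau^{-s}/n+\tau^{2r+1}$, and we take $s$ close to $1/b$.
\end{proof}

\begin{remark}
Corollary \ref{cor} and Theorem \ref{sharp} show that $(4b-1)/(4b+1)$ is the exact best exponent over fixed isotropic kernels, separately for each target in the corollary. The cubic target of Theorem \ref{tuned} lies in every $\mathcal B_r$ for a suitable radius, so Theorem \ref{cure} learns it with exponents arbitrarily close to one. For tuned isotropic kernels with $\lambda\ge n^{-5/6}$, the best exponent for this target is $1-\gamma$, where
\[
\frac1{6b+1}\le\gamma\le\frac2{4b+1}.
\]
We do not know the exact value of $\gamma$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BPR} F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. \emph{J. Complexity} 23 (2007).
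\bibitem{BL} H. Berens and G. G. Lorentz. Inverse theorems for Bernstein polynomials. \emph{Indiana Univ. Math. J.} 21 (1972).
\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18 (2018).
\bibitem{CJ} H. Cardot and J. Johannes. Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101 (2010).
\bibitem{DWY} K. Donhauser, M. Wu and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49 (2021).
\bibitem{GHMPP} E. R. Gizewski, M. Holzleitner, L. Mayer-Suess, S. Pereverzyev Jr. and S. V. Pereverzyev. Multiparameter regularization and aggregation in the context of polynomial functional regression. arXiv:2405.04147.
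\bibitem{GM} J. C. Guella and V. A. Menegatto. Schoenberg's theorem for positive definite functions on products: a unifying framework. \emph{J. Fourier Anal. Appl.} 25 (2019).
\bibitem{GS} N. Gupta and S. Sivananthan. Convergence analysis of function-on-function polynomial regression model. arXiv:2512.00549.
\bibitem{HP} M. Holzleitner and S. V. Pereverzyev. On regularized polynomial functional regression. arXiv:2311.03036.
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KTLS} D. Karkada, J. Turnbull, Y. Liu and J. B. Simon. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.
\bibitem{Le} P. L\'evy. \emph{Probl\`emes concrets d'analyse fonctionnelle}. Gauthier-Villars, 1951.
\bibitem{LGSL} Y. Li, W. Gan, Z. Shi and Q. Lin. Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
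\bibitem{LZL} Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. arXiv:2405.09362.
\bibitem{MSMGL} D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton and Z. Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.
\bibitem{Ne} A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. \emph{SIAM J. Numer. Anal.} 34 (1997).
\bibitem{PXZ} E. Paquette, K. L. Xiao and Y. Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578.
\bibitem{RR} J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11 (1983).
\bibitem{RWL} L. Rizzi, A. Wortsman Zurich and B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.
\bibitem{RCR} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. \emph{Advances in Neural Information Processing Systems} 28 (2015).
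\bibitem{Sch} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9 (1942).
\bibitem{WL} A. Wortsman and B. Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.
\bibitem{YM} F. Yao and H.-G. M\"uller. Functional quadratic regression. \emph{Biometrika} 97 (2010).
\end{thebibliography}

\end{document}
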